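# On Maximum Weight Cycles in Binary Matroids with an Excluded Cographic Minor

Claude

*Autonomous unpublished manuscript*

We study linear optimization over the cycle polytope of a binary matroid with $m$ elements and no $M(K_t)^*$ minor. We prove that $O(m^{1-\varepsilon})$ elementary lifts and projections turn such a matroid into a graphic matroid with pieces of at most $\sqrt m$ elements attached along 1-, 2- and 3-separations. Here $\varepsilon>0$ depends only on $t$. It follows that, for polynomially bounded integral weights, a randomized algorithm finds a cycle of maximum weight in time $2^{O(m^{1-\varepsilon})}$. Under the randomized exponential time hypothesis, this determines all minor-closed classes of binary matroids on which the problem with such weights can be solved in randomized time $2^{o(m)}$.

## 1. Introduction

Let $M$ be a binary matroid on a set $E$ of $m$ elements, given by a matrix over $GF(2)$. A *cycle* of $M$ is a disjoint union of circuits, and $P(M)$ is the convex hull of the incidence vectors of the cycles. The subject of this paper is the problem

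$$\max\{wx \mid x\in P(M)\}.$$

It includes the max-cut problem, the computation of spin glass ground states, and maximum likelihood decoding of binary linear codes. The corresponding problem for a coset of the cycle space reduces to it by changing signs in $w$, see [2, Lemma (2.1)].

For graphic $M$ the problem is solved by matching techniques [4]. For cographic $M$ it is NP-hard. Barahona and Grötschel [2], using a theorem of Seymour [17], described $P(M)$ completely when $M$ has no $F_7^*$, $R_{10}$ or $M(K_5)^*$ minor. Grötschel and Truemper [11] gave polynomial algorithms for this class and for some related ones, and Kashyap [13] carried their methods over to codes. All these results rest on decomposition theorems for particular small excluded minors.

It is natural to ask what happens when an arbitrary cographic matroid, and nothing else, is excluded. One cannot expect a polynomial algorithm. The max-cut problem is NP-hard on graphs that become planar when one node is removed [1], and their cut matroids have no $M(K_6)^*$ minor.

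We shall prove that an approximate decomposition theorem holds all the same. For every $t$ there is an $\varepsilon>0$ such that a binary matroid with no $M(K_t)^*$ minor is, up to $O(m^{1-\varepsilon})$ lifts and projections, a graphic matroid with small pieces attached (Theorem (5.4)). This gives a randomized algorithm for integral $w$ with running time $2^{O(m^{1-\varepsilon})}W^{O(1)}$, where $W=1+\sum|w_e|$.

A minor-closed class to which this algorithm does not apply contains all cographic matroids. It then has no $2^{o(m)}$ algorithm unless the randomized exponential time hypothesis fails (Theorem (6.2)). In this sense max-cut is the only source of fully exponential complexity. Our $\varepsilon$ is very small, and we do not remove the dependence on $W$.

Geelen, Gerards and Whittle have announced a much more detailed structure theory for minor-closed classes, see [7], and the use of lifts and projections comes from their work. As far as we know, its proofs have not appeared in full, and we do not use it. The deep results we need are two growth rate theorems [9, 10] and Seymour's theorem on three elements in a circuit [18]. Section 6 uses the determinant method of Lovász [14], which Geelen and Kapadia [8] applied to perturbed graphic matroids; see also [5] for optimization with nearly graphic constraints.

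The proof runs as follows. We may assume that $M$ has good expansion. If all small parts of $M$ behave like parts of a graph, then $M$ is nearly graphic (Section 3). Otherwise there are short circuits that branch in three prescribed directions (Section 4). These can be combined into circuits that branch in arbitrarily many directions, which makes a minor of $M^*$ too dense (Section 5).

Our matroid terminology follows Oxley [15]. Subsets of $E$ are identified with vectors over $GF(2)$. The cycle space of $M$ is $C=C(M)$, and its dimension is the *nullity* of $M$. For matroids on the same ground set, with cycle spaces $C$ and $C'$, we put

$$d(M,M'):=\dim(C+C')-\dim(C\cap C').$$

This is the number of elementary lifts and projections needed to pass from one to the other.

We call $M$ *$\beta$-graphic* if there are a graph $G$, a partition of $E$ into *blocks* of size at most $\beta$, and the following data for each block $P$:

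(i) a subspace $K_P$ of $GF(2)^P$;

(ii) a set $T_P\subseteq E(G)$ that is empty, a single edge, or a cut with three edges;

(iii) a linear map $\pi_P$ from $K_P$ onto $GF(2)^{T_P}$ if $|T_P|\le1$, and onto the even subsets of $T_P$ if $|T_P|=3$.

The sets $T_P$ must cover $E(G)$. A set $x$ must be a cycle of $M$ if and only if there is an Eulerian edge set $y$ of $G$ with $x\cap P\in K_P$ and $\pi_P(x\cap P)=y\cap T_P$ for all $P$.

Graphic matroids are 1-graphic, matroids with at most $\beta$ elements are $\beta$-graphic, and the property is preserved by direct sums.

## 2. Connectivity and Short Circuits

For $A\subseteq E$ let $C(A)$ be the space of cycles contained in $A$, and let $C|A:=\{z\cap A\mid z\in C\}$. The connectivity function is

$$\lambda(A)=\dim C|A-\dim C(A).$$

It is symmetric and submodular. A set with $\lambda(A)=0$ is a *separator*. If $N$ is a minor of $M$ on $E\setminus T$, then $C(N)$ lies between $C(M\backslash T)$ and $C(M/T)$, whose dimensions differ by $\lambda_M(T)$. So for $B\subseteq E\setminus T$ we have

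$$\lambda_N(B)\le\lambda_M(B)\le\lambda_N(B)+\lambda_M(T).\tag{2.1}$$

We regard an element $e$ as the linear functional $z\mapsto z_e$ on $C$, and we write $\langle\cdot\rangle$ and $\operatorname{rk}$ for the span and rank of a set of functionals. The space $\partial A:=\langle A\rangle\cap\langle E\setminus A\rangle$ has dimension $\lambda(A)$. It consists of the functionals on $C|A$ that vanish on $C(A)$.

A *test space* is a linear space $Q$ of functionals on $C$. It *detects* a cycle if one of its members is nonzero on that cycle. The members of $Q$ that vanish on $C(S)$ *induce* a test space of $M\backslash D/S$, of dimension at least $\dim Q-|D\cup S|$. Put

$$\begin{aligned}\lambda(A,Q)&:=\dim C|A-\dim\{z\in C(A)\mid Q\text{ does not detect }z\}\\&\phantom{:}=\operatorname{rk}A+\operatorname{rk}((E\setminus A)\cup Q)-\operatorname{rk}E.\end{aligned}$$

This is the connectivity of $A$ in the coextension of $M$ obtained by appending a basis of $Q$ as new coordinates.

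**(2.2) Lemma.** (a) *Let $X\subseteq E$. Then $\lambda(A,Q)\ge k$ for all $A\supseteq X$ if and only if there is a set $R$ of nullity at least $k$ all of whose nonempty cycles meet $X$ and are detected by $Q$.*

(b) *If $\operatorname{rk}(A\cup Q)+\operatorname{rk}((E\setminus A)\cup Q')-\operatorname{rk}E\ge k$ for all $A$, then there is a set $R$ of nullity at least $k$ all of whose nonempty cycles are detected by both $Q$ and $Q'$.*

*Proof.* Let $X,Y$ be disjoint sets in a matroid $N$, and suppose that every set containing $X$ and avoiding $Y$ has connectivity at least $k$. By the matroid intersection theorem, $N/X\backslash Y$ and $N/Y\backslash X$ have a common independent set of size at least $k+r(N)-r(X)-r(Y)$. Adding bases of $X$ and $Y$ gives a set of nullity at least $k$ whose nonempty cycles meet both $X$ and $Y$.

Apply this to the coextension by a basis of $Q$, or by bases of $Q$ and $Q'$. The new elements are independent there, so we obtain (b) and the necessity in (a). Conversely, given $R$ as in (a), the direct sum of $C(R)$ and the undetected part of $C(A)$ maps injectively into $C|A$. ∎

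Fix $t$. There is an integer $c\ge 1$ with the following two properties.

- A simple binary matroid of rank $r$ with no $M(K_t)$ minor has at most $cr$ elements (Geelen and Whittle [10]).
- A simple binary matroid of rank $r$ with no $M(K_t)^*$ minor has at most $cr^2$ elements (Geelen, Kung and Whittle [9]).

By the first property and duality, a coloop-free binary matroid of nullity $r$ with no $M(K_t)^*$ minor has at most $cr$ series classes.

Set $K:=2c+1$, $e_1:=16$, $e_{k+1}:=2e_k+15$ and $a:=1/(100e_K)$. Up to and including Theorem (5.3), $M$ has no $M(K_t)^*$ minor and $m$ is sufficiently large in terms of $t$. We put

$$\theta:=m^a,\qquad n:=\theta^9,\qquad \ell:=m^{0.86},\qquad u:=m^{0.87},$$

and we omit rounding. Note that $\theta^{100}\le m^{0.01}$.

The next lemma is a sampling argument. A similar use of growth rates, through Haussler's packing lemma, appears in [3].

**(2.3) Lemma.** *Let $N$ be a minor of $M$.*

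(a) *If $N$ has nullity at least $m^{0.3}$, then it has a circuit of size at most $\ell$.*

(b) *The cocycles of $N$ of size at most $\theta^2$ span a subspace of codimension at most $m/\theta$ in the cocycle space.*

*Proof.* Consider a binary matroid with at most $m$ elements and no circuit of size at most $g$, and fix a basis $B$. Every fundamental circuit, and every sum of two of them, has at least $g-1$ elements in $B$. A random choice shows that some subset of $B$ of size at most $b:=6m\ln m/(g-1)$ meets all these sets. After the rest of $B$ is contracted, the elements outside $B$ form a simple matroid of rank at most $b$.

Hence the nullity is at most $cb^2$ for a minor of $M$, and at most $cb$ for a minor of $M^*$. With $g=\ell$ the first bound gives (a). For (b), repeatedly delete an element of a circuit of $N^*$ of size at most $g=\theta^2$. The circuits used are linearly independent, and the nullity that remains is at most $cb\le m/\theta$. ∎

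A set is *small* if it contains at most half of the elements of the matroid under consideration. A matroid is a *$\tau$-expander* if $|A|\le\tau\lambda(A)$ for all small $A$.

## 3. Tame Matroids and Their Graphs

A small set $X$ is *closed* if $\lambda(A)\ge\lambda(X)$ for all small $A\supseteq X$. A set $X$ is *tame* if $\partial X$ has a basis $y_1,\dots,y_k$ with the following property: every member of $C|X$ is a disjoint union of members of $C|X$ on each of which at most two of the $y_i$ are nonzero. This imitates the decomposition of an edge set into paths and circuits.

A minor of $M$ is *tame* if it has at least $m/2$ elements, is a $\theta^3$-expander, and all its closed sets $X$ with $\lambda(X)\le n$ are tame. In this section we show that tame minors are nearly graphic.

A binary matroid is *internally 4-connected* if every partition with $\lambda\le2$ has a side with at most $2^\lambda-1$ elements. Seymour [18] proved the following: *if three elements of an internally 4-connected binary matroid lie in no common circuit and do not form a cocircuit, then the matroid is graphic.*

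**(3.1) Lemma.** *Let $H$ be an internally 4-connected binary matroid, and let $U$ be a tame set whose complement has at least four elements. Then there is a 3-connected graph $G_U$, with edge set the disjoint union of $U$ and a set $F$, such that $M(G_U)|F$ is connected and the spaces $C|U$ and $C(U)$ are the same in $M(G_U)$ as in $H$.*

*Proof.* Let $y_1,\dots,y_k$ witness tameness. Let $F$ be the edge set of $K_{k+5,k+5}$, and label $k+1$ nodes of one colour class $0,\dots,k$. For $z\in C|U$ let $y(z)$ consist of the nodes $i\ge1$ with $y_i(z)=1$, together with node $0$ if their number is odd. Let $H^+$ be the matroid whose cycles are the sets $z\cup J$, where $z\in C|U$ and $J\subseteq F$ has odd degree exactly at $y(z)$. It has the required spaces $C|U$ and $C(U)$, and $H^+|F=M(K_{k+5,k+5})$.

Let $z\cup J$ be a circuit of $H^+$. Decompose $z$ as in the definition of tameness, and replace each part $z'$ by an edge with ends $y(z')$, or by a loop if $y(z')=\emptyset$. Together with $J$ this gives an Eulerian graph, which by minimality is a single circuit. So three edges of $F$ at a common node lie in no circuit of $H^+$. They do not form a cocircuit, since a cocycle inside $F$ is a cut of $K_{k+5,k+5}$.

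By Seymour's theorem it remains to show that $H^+$ is internally 4-connected. Let $A\subseteq U$ and $B\subseteq F$ satisfy $\lambda(A\cup B)\le2$. The matroid $H^+|F$ is 4-connected. After taking complements if necessary, we therefore have $|B|\le\lambda(A\cup B)$.

Since $F\setminus B$ is connected and spanning, $\dim C|(A\cup B)=\dim C|A+|B|$. A cycle in $A\cup B$ can meet $B$ only if $B$ is a path of two edges and the cycle contains both. Thus $\lambda(A\cup B)\ge\lambda_H(A)+1$ if $B\ne\emptyset$. Since $|A|\le2^{\lambda_H(A)}-1$, in each of the cases $|B|=0,1,2$ we get $|A\cup B|\le 2^{\lambda(A\cup B)}-1$. ∎

For the rest of this section let $N$ be a tame minor of $M$. As an expander, $N$ is connected. A nonempty small set $P$ is *admissible* if $\lambda(P)=1$, or if $\lambda(P)=2$ and $P$ has no partition into two sets of connectivity 1. The *state* of a member of $C|P$ is the list of values that $\partial P$ takes on it. Two members have the same state if and only if they differ by a cycle of $N$.

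**(3.2) Lemma.** *If $P$ is admissible, then every nonzero state is the state of a minimal nonempty member of $C|P$.*

*Proof.* We may assume $\lambda(P)=2$. Consider the matroid on $P$ with cycle space $C|P$.

Suppose first that some component attains all four states. In it take a maximal connected restriction $R$ that attains exactly one nonzero state $\alpha$. There is a circuit $Z$ of the contraction by $R$ such that $R\cup Z$ is connected, and $R\cup Z$ attains all states. In a connected binary matroid the circuits through a fixed element span the cycle space. The circuits of $R\cup Z$ through an element of $Z$ have states outside $\{0,\alpha\}$, so both remaining states occur among them.

Now suppose that each component attains at most one nonzero state. If all three occur, we are done. Otherwise the components attaining one of them, and the remaining components, partition $P$ into two sets of connectivity 1. This is a contradiction. ∎

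Start with the partition of $E(N)$ into singletons, and merge blocks as long as some union of at least two blocks is admissible. The resulting blocks are admissible and have size at most $2\theta^3$.

The nonzero vectors of $\partial P$ are the *points* of the block $P$, and different blocks may share a point. Let $H$ be the matroid on the set of all points whose cycles are the vectors $(p(z))_p$, $z\in C(N)$. For a union $X$ of blocks we have

$$\partial X=\Big(\sum_{P\subseteq X}\partial P\Big)\cap\Big(\sum_{P\not\subseteq X}\partial P\Big),\tag{3.3}$$

because in a relation $\sum v_P=0$ with $v_P\in\langle P\rangle$ every $v_P$ lies in $\partial P$. Applying this to a nearly balanced $X$, we see that $H$ has at least $m/(6\theta^3)$ points.

**(3.4) Lemma.** (a) *$H$ is internally 4-connected.*

(b) *Every set of at most $n/2$ points lies in a tame set of $H$ with at most $3\theta^3n$ points.*

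(c) *Every partition of $H$ of connectivity at most $\sigma\le\theta^6$ has a side with at most $6\theta^3\sigma$ points.*

*Proof.* Let $(A,B)$ be a partition of the points, and let $\hat A$ be the union of the blocks that have a majority of their points in $A$. By symmetry assume that $\hat A$ is small. A majority of the points of $P$ spans $\partial P$. So by (3.3), $\partial\hat A\subseteq\langle A\rangle\cap\langle B\rangle$. Moreover, every point of $A$ that belongs to no block of $\hat A$ lies in $\langle A\rangle\cap\langle B\rangle$.

(a) Let $\lambda_H(A)\le2$. If $\hat A$ is admissible, it is a single block. If it is nonempty and not admissible, then $\lambda(\hat A)=2$, and $\hat A$ has a partition $A_1,A_2$ with $\lambda(A_1)=\lambda(A_2)=1$.

In the latter case the rank functions of $N$ and $N^*$ are both additive across this partition. Hence $\lambda(P)=\lambda(P\cap A_1)+\lambda(P\cap A_2)$ for $P\subseteq\hat A$. No block can then meet both sets, so $A_1$ and $A_2$ are blocks.

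In all cases the points of the blocks of $\hat A$ lie in $\partial\hat A$. Thus $A\subseteq\langle A\rangle\cap\langle B\rangle$, and $|A|\le2^{\lambda_H(A)}-1$.

(b) Choose one block for each given point. Among the small unions of blocks containing these, let $X$ have least connectivity and, subject to this, be maximal. Then $\lambda(X)\le n$ and $|X|\le\theta^3n$.

The set $X$ is closed. Indeed, suppose that a small set $A\supseteq X$ has $\lambda(A)<\lambda(X)$. If $A$ divides a block $P$, then one of $P\cap A$ and $P\setminus A$ has connectivity at least $\lambda(P)$. By submodularity and symmetry, one of $A\cup P$ and $A\setminus P$ has connectivity at most $\lambda(A)$. By expansion this set is still small. Repeating the step contradicts the choice of $X$. So $X$ is closed, and hence tame.

Let $U$ be the set of points of the blocks in $X$. By maximality, no block $P\not\subseteq X$ has $\partial P\subseteq\langle X\rangle$. So each such block has a majority of its points outside $U$, and (3.3) gives $\partial U=\partial X$.

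Represent a given member of $C(H)|U$ by some $z\in C(N)|X$. By Lemma (3.2) we may assume that, for each block $P\subseteq X$, the set $z\cap P$ is empty or minimal nonempty in $C|P$. Decompose $z$ as in the definition of tameness. Each nonempty $z\cap P$ lies in a single part, so each point of $U$ is nonzero on at most one part. The images of the parts in $C(H)|U$ are therefore disjoint, and $U$ is tame.

(c) The blocks of $\hat A$ have at most $3\theta^3\sigma$ points. Suppose that $\langle A\rangle\cap\langle B\rangle$ contains $3\sigma+1$ points. By (b) and Lemma (3.1), these vectors represent a simple cographic matroid of rank at most $\sigma$. But such a matroid has at most $3\sigma$ elements. ∎

We now join the local graphs together. Following Tutte [19], we recognize nodes as nonseparating cocircuits.

**(3.5) Theorem.** *If $N$ is a tame minor of $M$, then there is a $2\theta^3$-graphic matroid $N'$ with $d(N,N')\le m/\theta$. It can be constructed in time $m^{O(\theta^6)}$.*

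*Proof.* A *star* is a cocircuit $D$ of $H$ with $|D|\le18\theta^5$ such that $H\backslash D$ is connected.

Let $Z$ be a set of $\sigma\le54\theta^5$ points. Among its small supersets choose $\bar Z$ of least connectivity and, subject to this, maximal. By Lemma (3.4), $|\bar Z|\le6\theta^3\sigma\le n/2$, and $\bar Z$ lies in a tame set $U$ as in (3.4)(b). Let $G_U$ be given by Lemma (3.1).

Let $D\subseteq\bar Z$, and let $A$ be a separator of $H\backslash D$ with at most half of the points. By (2.1), $\lambda(\bar Z\cup A)\le\lambda(\bar Z)$. By (3.4)(c) the set $\bar Z\cup A$ is small. Hence $A\subseteq\bar Z$.

The separators contained in $U\setminus D$ are the same in $H\backslash D$ as in $M(G_U)\backslash D$, and $F$ lies in one component of the latter. So one of these two matroids is connected if and only if the other is. The cocycles contained in $U$ are also the same in $H$ as in $M(G_U)$. In a 3-connected graph the nonseparating cocircuits are the cuts $\delta(v)$ of single nodes. We draw two conclusions.

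*Every point lies in at most two stars.* Take $Z$ to be the union of three stars through the point. All three would be cuts of single nodes of $G_U$ and would share an edge, which is impossible.

*Every cocycle $D$ of $H$ with $|D|\le3\theta^2$ is a sum of stars.* Take $Z=D$. Then $D=\delta(S)$ for a set $S$ of nodes not incident with $F$. The edges inside $S$ form a separator of $H\backslash D$ contained in $U$, so they lie in $\bar Z$. Thus each $\delta(v)$ with $v\in S$ lies in $\bar Z$, has size at most $18\theta^5$, and is a star.

Let $G$ have a node for each star and one extra node. Each point becomes an edge whose ends are the stars containing it, with missing ends placed at the extra node. For a block $P$ let $K_P:=C(N)|P$, let $T_P$ be its set of points, and let $\pi_P$ give the values of these points. A set $T_P$ of size three is a cocycle of $H$, hence a cut of $G$. These data define a $2\theta^3$-graphic matroid $N'$ with $C(N)\subseteq C(N')$.

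Let $x\in C(N')$, with associated Eulerian set $y$, and let $D$ be a cocycle of $N$ of size at most $\theta^2$. Let $Z$ consist of the points of the blocks that meet $D$. Then $y$ is orthogonal to all cocycles of $H$ in $Z$, so it agrees on $Z$ with the image of some $z\in C(N)$. On each block meeting $D$, the sets $x$ and $z$ differ by a cycle of $N$. Therefore $x$ is orthogonal to $D$. By Lemma (2.3)(b), $d(N,N')\le m/\theta$.

The blocks and the stars can be found by enumerating sets of size at most $18\theta^5$. ∎

## 4. Ears and Circuits Detected by Three Test Spaces

We need to restore expansion after taking minors. The next lemma is a matroid form of expander pruning, cf. [16].

Let $N$ be a $\tau$-expander. We remove sets from it one after another. A *chosen* set is arbitrary, and is either deleted or contracted. A *pruned* set is a small set $A$ of the current matroid with $|A|>2\tau\lambda(A)$, and is deleted. When no set can be pruned, the current matroid is a $2\tau$-expander.

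**(4.1) Lemma.** *Suppose that the chosen sets have total size $\sigma\le|E(N)|/(20\tau^2)$. Then at most $2\tau\sigma$ elements are removed. If all chosen sets are contracted, then their union has connectivity at least $\sigma/(2\tau)$ in the matroid obtained from $N$ by deleting the pruned sets.*

*Proof.* Let $T$ be the set of removed elements and $N'$ the resulting minor. Switching one set between deletion and contraction changes the final nullity by at most the connectivity of that set when it was removed. Switch the sets from the last to the first. We find that $\dim C(N/T)-\dim C(N')$ is at most the sum of these connectivities over the deleted sets. Likewise, $\dim C(N')-\dim C(N\backslash T)$ is at most the sum over the contracted sets.

Hence $\lambda_N(T)\le\sigma+|T|/(2\tau)$. So $|T|\le2\tau\sigma$ as long as $T$ is small. By (2.1) and the expansion of $N$, the next pruned set has size at most $2\tau|T|$. By induction, $T$ stays small.

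If all chosen sets are contracted, the connectivity in question is

$$\dim C(N')-\dim C(N\backslash T)\ \ge\ \lambda_N(T)-|T|/(2\tau)\ \ge\ |T|/(2\tau).\qquad∎$$

Up to Theorem (5.3) we now assume that $M$ is a $\theta$-expander. A minor has *cost at most $b$* if it arises from $M$ in the above way, with $\tau=\theta$ and chosen sets of total size at most $b$. A set that may be pruned for some $\tau\ge\theta$ may also be pruned for $\theta$, so costs add when the process is continued. Below, costs are at most $2m^{0.99}$ and $\theta\le\tau\le\theta^2$, so Lemma (4.1) always applies.

An *ear sequence* in a $\tau$-expander $N=N_0$ consists of *ears* $Z_1,\dots,Z_r$. Here $Z_i$ is a circuit of $N_{i-1}$, and $N_i$ arises from $N_{i-1}/Z_i$ by pruning as long as possible.

Let $S:=\bigcup Z_i$. The restriction $N|S$ has nullity $r$ and no coloops. It has $\rho\le cr$ series classes, and each of them lies in one ear. The *lifts* of a cycle $Y$ of $N_r$ are the cycles $z$ of $N$ with $z\setminus S=Y$. They form a coset of $C(S)$.

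If $p$ and $q$ lie in the same series class of $N|S$, then $z_p+z_q$ has the same value on all lifts of $Y$. So it is a functional on $C(N_r)$. For a set $I$ of ears, let $Q_I$ be the test space spanned by these functionals with $p,q$ in an ear of $I$. We say that $Y$ *splits* $Z_i$ if $Q_{\{Z_i\}}$ detects $Y$.

**(4.2) Lemma.** (a) *The test space of the set of all ears has dimension at least $|S|/(2\tau)-(\rho-r)$. If this dimension is at least $2bL$, and all ears have size at most $L$, then there are $b$ disjoint sets $I$ of ears with $\dim Q_I\ge L$.*

(b) *Let $Y$ be a circuit of $N_r$ that splits the ears $Z_i$, $i\in I$. Then there are a lift $Y_0$ and cycles $H_i$ with $Z_i\subseteq H_i\subseteq Z_1\cup\dots\cup Z_i$ such that $Y_0+\sum_{i\in J}H_i$ is a circuit of $N$ for every $J\subseteq I$.*

*Proof.* (a) Map a cycle of $N_r$ to the traces on $S$ of its lifts. This is a linear map into $GF(2)^S/C(S)$, and by Lemma (4.1) its rank is at least $|S|/(2\tau)$. The common kernel of our functionals on this quotient has dimension $\rho-r$. This proves the bound. For the second assertion choose minimal sets $I$ with $\dim Q_I\ge L$ one after another. Each of them has $\dim Q_I<2L$.

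(b) Choose $p_i\in Z_i$ for every $i$. For $i\in I$ choose it together with an element $q_i$ of the same series class so that $z_{p_i}+z_{q_i}=1$ on the lifts of $Y$. Removing one element from each ear leaves a basis of $S$.

Let $Y_0$ be the lift that avoids all $p_i$. Let $H_i$ be the cycle in $S$ that contains $p_i$ and no other $p_j$. A nonempty cycle in $S$ contains the whole of the last ear it meets, so $H_i$ has the stated position. The lift $Y_0+\sum_{i\in J}H_i$ avoids $q_i$ for $i\in J$ and $p_i$ for $i\notin J$. It therefore lies in a set of nullity one, and is a circuit. ∎

In applications of (b) we decide whether $i\in J$ for the largest index first. The decision for $i$ complements the trace on $Z_i$ and does not affect later ears.

**(4.3) Lemma.** *Let $N$ be a minor of $M$ that is a $\theta^2$-expander. For any two test spaces of dimension at least $m^{0.7}$, there is a circuit of size at most $\ell$ detected by both.*

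*Proof.* By symmetry, consider the expression in (2.2)(b) when $B=E(N)\setminus A$ is small. It is at least $\lambda(B)\ge|B|/\theta^2$, and also at least $m^{0.7}-|B|$. So it is at least $m^{0.3}$. Apply (2.2)(b) and (2.3)(a). ∎

For three test spaces we need the following assumption, which Theorem (5.3) will refute.

$$M\text{ has no tame minor of cost at most }2m^{0.99}.\tag{4.4}$$

**(4.5) Lemma.** *Assume (4.4). Let $N$ be a $\theta^2$-expander of cost at most $m^{0.99}$. For any $n$ test spaces of dimension at least $m^{0.7}$, there is a circuit of size at most $u$ detected by three of them.*

*Proof.* Put $s:=m^{0.31}$, and call a cycle *short* if it has size at most $\ell$.

*Step 1: short cycles suffice locally.* Suppose that for some set $D$ with $|D|\le s$ the short cycles of the current matroid do not span $C|D$. Then delete $D$, prune with $\tau=\theta^2$, and repeat.

We claim that there are fewer than $m^{0.3}$ rounds. In round $i$ there is a nonzero functional $\varphi_i\in\langle D_i\rangle$ that vanishes on all short cycles of the current matroid $N^i$. We construct sets $R_i\subseteq E(N^i)$ backwards, starting with the empty set after the last round.

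The set $R_{i+1}$ avoids $D_i$, so $\varphi_i$ vanishes on its cycles. Hence $N^i/R_{i+1}$ has a circuit $Z$ such that $\varphi_i$ is nonzero on every cycle of $R_i:=R_{i+1}\cup Z$ that meets $Z$. None of these cycles is short. Thus the nullity of $R_1$ equals the number of rounds, and $R_1$ has no short circuit. Lemma (2.3)(a) proves the claim.

Replace $N$ by the final restriction. It is a $\theta^3$-expander of cost at most $2m^{0.99}$. By Lemma (4.1) at most $m^{0.62}$ elements have been removed. By (4.4), $N$ has a closed set $X$ that is not tame, with $k:=\lambda(X)\le n$. From the induced test spaces keep only the functionals that vanish on $C(X)$. This leaves spaces $Q_1,\dots,Q_n$ of dimension at least $m^{0.7}/2$.

*Step 2: linking $X$ to one test space.* For $R\supseteq X$ let $\kappa_R(Q)$ be the minimum of $\lambda(A,Q)$, computed in $N|R$, over all $A$ with $X\subseteq A\subseteq R$. It is nondecreasing in $R$. For $Q=Q_i$ we shall find a set $R$ with $\kappa_R(Q)\ge k$ and $|R\setminus X|\le k(s+(k+1)\ell)$.

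In $N$ we have $\lambda(A,Q)\ge\lambda(A)$ and $\lambda(A,Q)\ge\dim Q-|E(N)\setminus A|$. So for $A\supseteq X$ we have $\lambda(A,Q)\ge k$ if $|A|\le s$, and $\lambda(A,Q)\ge m^{0.3}+k$ if $|A|>s$.

Start with $R=X$. While $\kappa_R(Q)<k$, let $A$ be the smallest minimizer. By submodularity it is contained in every minimizer.

Suppose that $|A|\le s$. Since $\lambda(A,Q)$ is larger in $N$ than in $N|R$, we have $C(R)|A\ne C|A$. By Step 1 some short cycle has a new trace on $A$. Decomposing it in $N/R$, we find a circuit $Z$ of $N/R$ with $|Z|\le\ell$ and $C(R\cup Z)|A\ne C(R)|A$. Add $Z$ to $R$.

If the minimum does not increase, let $A^+$ be the new smallest minimizer. Then $A^+\setminus Z$ was a minimizer before, so it contains $A$. Moreover $Z\subseteq A^+$. For otherwise $A^+$ would contain the same cycles as $A^+\setminus Z$, while the space of traces has grown, and the minimum would increase. Thus either the minimum increases or $A$ grows by at least $|Z|$.

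Suppose that $|A|>s$. By (2.2)(a) there is a set of nullity at least $m^{0.3}+k$ whose nonempty cycles meet $A$ and are detected by $Q$. By (2.3)(a) it contains $k$ linearly independent short circuits. Add these to $R$. By (2.2)(a), every superset of $A$ now has value at least $k$, so the minimum increases.

Each increase thus requires at most $s+(k+1)\ell$ new elements, as claimed.

*Step 3: conclusion.* Let $R$ be the union of the sets obtained for $Q_1,\dots,Q_k$. Then $|R|\le u$. The expression $\operatorname{rk}A+\operatorname{rk}((R\setminus A)\cup Y)-\operatorname{rk}R$, with ranks taken on $C(R)$, is jointly submodular in $R\setminus A$ and $Y$. It follows that $Y\mapsto\kappa_R(\langle Y\rangle)$ is a matroid rank function on the set of functionals. Each of $Q_1,\dots,Q_k$ has rank at least $k$ in this matroid. So we can choose $y_i\in Q_i$ with $\kappa_R(\langle y_1,\dots,y_k\rangle)=k$.

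By (2.2)(a), some $R'\subseteq R$ has nullity at least $k$, and each of its nonempty cycles meets $X$ and has some $y_i\ne0$. Now $R'\setminus X$ is independent and $C(R')\cap C(X)=0$. Counting dimensions, we see that $C(R'\cup X)$ maps bijectively onto $C|X$. Under this bijection the $y_i$ become a basis of $\partial X$.

If every circuit in $R'\cup X$ had at most two nonzero $y_i$, then decomposing cycles into circuits would show that $X$ is tame. So some circuit has at least three. ∎

## 5. The Decomposition Theorem

We use Lemma (4.5) twice: first to obtain long circuits, and then to obtain circuits detected by many test spaces.

**(5.1) Lemma.** *Assume (4.4), and let $u\le L\le m^{0.95}$. Then every minor of cost at most $m^{0.98}$ has a circuit of size between $L$ and $\theta^{13}L$.*

*Proof.* Put $\sigma:=32n\theta L$ and $f_0:=1$. Let $f_{d+1}:=f_d+1$ if $f_d<8c\theta$, and let $f_{d+1}:=\min\{L,3f_d/2\}$ otherwise. We prove the following for $d\le\theta^2$, by induction on $d$: every minor of cost at most $m^{0.99}-2d\sigma$ has a circuit of size between $f_d$ and $2(d+1)\sigma$. The case $d=\theta^2$ gives the lemma.

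The case $d=0$ follows from (2.3)(a). Indeed, by (2.1) and (4.1), a balanced partition of such a minor has connectivity greater than $m^{0.3}$, and the nullity is at least as large.

For the induction step, prune the given minor to a $2\theta$-expander $N$. Build an ear sequence in $N$ from circuits given by the induction hypothesis, until the total size reaches $\sigma$. If an ear of size at least $L$ appears, it extends to a circuit of $N$ of the required size. So assume that all ears have size less than $L$. Then $|S|<\sigma+L$.

If $f_d\ge8c\theta$, then $\rho\le cr\le|S|/(8\theta)$. If $f_d<8c\theta$, we may assume that every ear is itself a circuit of $N$, since otherwise it extends to a circuit of size at least $f_d+1$. In that case $\rho=r$.

In both cases the dimension in (4.2)(a) is at least $|S|/(8\theta)\ge4nL$. So there are $n$ disjoint sets of ears whose test spaces have dimension at least $L$. By Lemma (4.5), some circuit of $N_r$ of size at most $u$ splits three ears. By (4.2)(b) it has a lift that is a circuit and contains at least half of each of these ears. The size of this lift is between $3f_d/2+1$ and $2\sigma$. ∎

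Put $p_k:=\theta^{e_k}$. Then $p_1=\theta^{16}$, $p_{k+1}=\theta^{15}p_k^2$ and $p_K=m^{0.01}$.

**(5.2) Lemma.** *Assume (4.4), and let $1\le k\le K$. Let $N$ be a $(\theta^2/2^k)$-expander of cost at most $m^{0.98}-p_ku$. For any $p_k$ test spaces of dimension at least $p_ku$, there is a circuit of size between $u/2^k$ and $p_ku$ detected by at least $k$ of them.*

*Proof.* Let $k=1$. Take a single ear $Z$ of size between $u$ and $\theta^{13}u$, as given by Lemma (5.1). In $N_1$, both the test space of $Z$ and the space induced by the first given test space have dimension at least $m^{0.7}$. Lemma (4.3) gives a circuit of size at most $\ell$ detected by both. By (4.2)(b) its two lifts are circuits of $N$. Both are detected by the given space, and one contains at least half of $Z$.

We pass from $k$ to $k+1$. Put $r:=\theta^{12}p_k$, and form $r$ disjoint groups, each consisting of $p_k$ of the given test spaces. Build an ear sequence $Z_1,\dots,Z_r$ by applying the induction hypothesis to $N_{i-1}$ and the spaces induced by the $i$th group. The ears have total size at most $\theta^{12}p_k^2u$, and at most $\theta^{14}p_k^2u$ elements are removed. So the hypotheses on cost and dimension remain valid.

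For each $i$ we obtain $k$ functionals, from distinct spaces of the $i$th group. They vanish on the cycles in $Z_1\cup\dots\cup Z_{i-1}$, and they equal 1 on the other cycles in $Z_1\cup\dots\cup Z_i$. We call them the functionals of $Z_i$.

The dimension in (4.2)(a) is at least $r(u/\theta^2-c)\ge2np_ku$. So by Lemma (4.5), some circuit of $N_r$ of size at most $u$ splits three ears $Z_{i_1},Z_{i_2},Z_{i_3}$, where $i_1<i_2<i_3$. Apply (4.2)(b). Adding $H_i$ complements the trace on $Z_i$ and the values of the functionals of $Z_i$. It changes neither for later ears.

First make the decision for $i_3$ that gives at least half of $Z_{i_3}$. There are two cases.

- If some functional of $Z_{i_3}$ is nonzero, keep this decision. Then decide for $i_2$ and for $i_1$ so that at least $k/2$ functionals of each are nonzero.
- Otherwise reverse the decision, so that all $k$ functionals of $Z_{i_3}$ are nonzero. Then decide for $i_2$ so that one of its functionals is nonzero, and for $i_1$ so that at least half of $Z_{i_1}$ is used.

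In both cases the circuit is detected by at least $k+1$ test spaces, and its size is between $u/2^{k+1}$ and $p_{k+1}u$. ∎

**(5.3) Theorem.** *Let $M$ be a binary $\theta$-expander with no $M(K_t)^*$ minor, and let $m$ be sufficiently large. Then a tame minor of $M$ can be obtained by removing at most $m^{0.995}$ elements.*

*Proof.* By Lemma (4.1) it is enough to derive a contradiction from (4.4). Put $r:=m^{0.02}$ and $L:=m^{0.95}$. By Lemma (5.1), $M$ has an ear sequence of $r$ ears, each of size between $L$ and $\theta^{13}L$. It ends in a $2\theta$-expander $N$ of cost at most $m^{0.975}$. By (4.2)(a) there are $p_K$ disjoint sets $I$ of ears with $\dim Q_I\ge L$.

We add $r$ further ears, forming an ear sequence in $N$, each of size at most $p_Ku=m^{0.88}$. In doing so we remove at most $m^{0.91}$ elements from $N$, and all the minors that occur are $4\theta$-expanders.

At any stage let $S'$ be the union of all ears so far, including the first $r$. The restriction $M|S'$ has nullity at most $2r$, and so has at most $2cr$ series classes. For each $I$ consider the span of the functionals $z_p+z_q$, where $p,q$ lie in an ear of $I$ and in the same series class of $M|S'$. It has codimension at most $2cr$ in $Q_I$. So it induces a test space of the current minor of dimension at least $L-2cr-m^{0.91}\ge p_Ku$.

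By Lemma (5.2) we can choose the next ear so that it is detected by $K$ of these spaces. Adding it to $S'$ divides at least $K$ series classes. After $r$ steps there are at least $Kr>2cr$ series classes, a contradiction. ∎

**(5.4) Theorem.** *For every $t$ there is an $\varepsilon>0$ with the following property. If $M$ is a binary matroid with $m$ elements and no $M(K_t)^*$ minor, then there is a $\sqrt m$-graphic matroid $M'$ with*

$$d(M,M')=O(m^{1-\varepsilon}).$$

*The matroid $M'$, with its graph and blocks, can be found deterministically in time $2^{O(m^{1-\varepsilon})}$. The implied constants depend only on $t$.*

*Proof.* We may assume that $m$ is large. We cut $E$ into parts, beginning with the single part $E$.

Consider a part with $m'>\sqrt m$ elements, and put $\theta':=(m')^a$. For all pairs of disjoint subsets of this part with a common size $q\le m'/\sqrt{\theta'}$, compute by matroid intersection a partition of least connectivity that separates them. Here connectivity is taken in the restriction to the part. If it is less than $q/\sqrt{\theta'}$, cut the part along this partition.

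If no cut is made, the part is a $\theta'$-expander. Indeed, a violating set $A$ would yield a cut for $q=\lceil|A|/\sqrt{\theta'}\rceil$.

Replacing a matroid by the direct sum of its restrictions to the two sides of a partition moves it a distance equal to the connectivity of the partition. For our cuts this is at most $m^{-a/4}$ times the size of the smaller side. An element lies on the smaller side at most $\log_2m$ times. So the total distance is at most $m^{1-a/4}\log_2m$.

Parts with at most $\sqrt m$ elements become blocks. For a larger part, try all minors obtained by removing at most $(m')^{0.995}$ elements, and run the construction of Theorem (3.5) on each. Linear algebra checks whether the result is valid and has distance at most $m'/\theta'$ from the minor. By Theorem (5.3), some trial succeeds.

Put the deleted elements back as coloops and the contracted elements as loops. Each of them adds at most 1 to the distance. The direct sum over all parts is the required $M'$, with $\varepsilon=a/5$. ∎

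## 6. Optimization over $P(M)$

For a space $C\subseteq GF(2)^E$ let

$$f_C(x):=\sum_{z\in C}\ \prod_{e\in z}x_e.$$

We evaluate this polynomial over a finite field $\mathbb F$ of characteristic two. In such a field square roots exist, are unique, and are easy to compute.

**(6.1) Lemma.** *Suppose we are given a binary matroid $M$, a $\beta$-graphic matroid $M'$ with its graph and blocks, and $w\in\mathbb Z^E$. Let $r:=d(M,M')$ and $W:=1+\sum|w_e|$. Then a randomized algorithm finds a maximum weight cycle of $M$, with probability at least $3/4$, in time $2^\beta(m+1)^r(mW)^{O(1)}$.*

*Proof.* First let $C$ be the cycle space of a graph, and let all $x_e$ be nonzero. We use a reduction to matchings of the kind given by Fisher [6]. Take a node for each half-edge. Join the two halves of $e$ by an edge of weight $1/x_e$, and join any two half-edges at a common node by an edge of weight 1. A complete graph of even order has an odd number of perfect matchings. So the weighted sum of all perfect matchings is $f_C(x)/\prod x_e$. In characteristic two this sum is the square root of the determinant of the weighted adjacency matrix.

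Next let $C=C(M')$. For each block $P$ and each value $y$ of $\pi_P$, compute by enumeration the sum $g_y$ of the monomials of the members of $\pi_P^{-1}(y)$. Suppose that all these sums are nonzero. If $T_P=\{e\}$, give $e$ the factor $g_{\{e\}}/g_\emptyset$. If $T_P=\{1,2,3\}$, give edge 1 the factor

$$\sqrt{g_{12}\,g_{13}/(g_{23}\,g_\emptyset)},$$

and treat edges 2 and 3 symmetrically. Then each $g_y$ is $g_\emptyset$ times the product of the factors of the edges in $y$. This reduces the evaluation of $f_C$ to the graphic case.

Now pass from $C(M')$ to $C(M)$ in $r$ steps of codimension one.

- To impose even intersection with a set $D$, replace $x_e$ by $vx_e$ for $e\in D$. Interpolate in $v$ from $m+1$ nonzero values, and add the coefficients of even degree.
- To adjoin a vector $z$, add $\big(\prod_{e\in z}x_e\big)f_C(x')$ to $f_C(x)$, where $x'$ arises from $x$ by inverting the coordinates in $z$.

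Finally, put $x_e:=\xi_e\zeta^{w_e}$, where the $\xi_e$ are independent random nonzero elements of $\mathbb F$. Interpolate in $\zeta$ from $W$ nonzero values. As a polynomial in $\xi$, the coefficient of $\zeta^j$ is nonzero if and only if some cycle has weight $j$.

There are at most $W(m+1)^r$ evaluations of $f_{C(M')}$. In each of them every $g_y$ is, up to a monomial factor, a nonzero multilinear polynomial in $\xi$. Such a polynomial vanishes with probability at most $m/(|\mathbb F|-1)$. So a field with $\log|\mathbb F|=O((r+1)\log (m+1)+\log W)$ yields the optimum value with error probability at most $1/(4m+4)$.

An optimal cycle is found by $m$ further runs, in which the elements are fixed one at a time by adding $\pm W$ to their weights. ∎

The *randomized exponential time hypothesis* asserts that, for some $\delta>0$, no bounded-error randomized algorithm solves 3-SAT with $k$ variables in time $O(2^{\delta k})$.

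**(6.2) Theorem.** *Let $\mathcal M$ be a minor-closed class of binary matroids.*

(a) *Suppose that some cographic matroid is not in $\mathcal M$. Then there are an $\varepsilon>0$ and a bounded-error randomized algorithm that solves $\max\{wx\mid x\in P(M)\}$, for $M\in\mathcal M$ and integral $w$, in time $2^{O(m^{1-\varepsilon})}W^{O(1)}$.*

(b) *Suppose that $\mathcal M$ contains all cographic matroids and that the randomized exponential time hypothesis holds. Then no bounded-error randomized algorithm solves this problem on $\mathcal M$ in time $2^{o(m)}$, even if all weights are 1.*

*Proof.* (a) Every cographic matroid is a minor of some $M(K_t)^*$. Apply Theorem (5.4) and Lemma (6.1), and decrease $\varepsilon$ slightly to absorb a logarithmic factor in the exponent.

(b) The problem contains the max-cut problem on graphs with $m$ edges. The standard reduction from 3-SAT through not-all-equal 3-SAT produces a number of edges linear in the number of clauses. The assertion follows from the sparsification lemma of Impagliazzo, Paturi and Zane [12]. ∎
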